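\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,amsfonts,mathptmx}

\def\proof{{\bf Proof. }}
\def\endproof{\hfill$\blacksquare$}
\def\<{\leqslant}
\def\>{\geqslant}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\sa{\mathsf{a}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\x{\times}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\diag{\mathop{\mathrm{diag}}}
\def\rank{\mathop{\mathrm{rank}}}

\begin{document}
\begin{frontmatter}

\title{Sharp Coupling-Estimation Inequalities and the Price of Positive Energy
for Direct Coupling Coherent Quantum Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

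\begin{abstract}
We study how accurately a quantum harmonic oscillator with a positive definite
energy matrix can be tracked by a directly coupled linear time-invariant coherent
observer. The criterion is the mean square error, discounted over a horizon $\tau$.
The observer is initially uncorrelated with the plant. Its order, output matrix
and initial state are free, and back-action is not penalized. If the total energy
matrix is positive definite and the relative coupling strength is at most
$\rho\in(0,1)$, the infimal infinite-horizon error is exactly $\sqrt{1-\rho^2}$
times the ground-state variance of the estimated variables. We also find the
infimum when the commutation relations of the estimate are prescribed. Under
positivity of the energy alone, the infimal error is positive at every finite
horizon and is asymptotic to $\gamma/\sqrt{\tau}$. The constant $\gamma$ is given
by a variational formula, evaluated up to an absolute factor for all such plants,
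and computed in closed form in two cases. Finally, the error at a finite horizon
can be made arbitrarily small if and only if the total energy matrix is allowed
to have as many negative eigenvalues as there are linearly independent estimated
variables.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In coherent quantum control and filtering \cite{JNP_2008,MJ_2012}, a quantum plant
is connected to another quantum system without intervening measurements. The
simplest such connection is a direct Hamiltonian coupling, under which the plant
and the observer make up a closed quantum harmonic oscillator (QHO). Observers of
this kind were introduced by Petersen \cite{P_2014}, with a time average of the
observer output converging to a constant plant variable. An extension to an
oscillatory plant with an indefinite energy matrix is given in \cite{P_2017}.

Vladimirov and Petersen \cite{VP_2016,VP_2018} posed a coherent quantum filtering
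(CQF) problem for such systems, in which a discounted mean square of the
estimation error is minimized together with a back-action penalty. A distinguished
role in \cite{VP_2018} is played by observers for which the plant-observer energy
matrix is positive definite, so that a normalized coupling matrix $\Lambda$ is a
contraction. Such a system has a ground state, and its discounted moments are
finite for every horizon. The same paper derives a coupling-estimation inequality,
according to which a weakly coupled observer cannot do much better than an
uncoupled one. That inequality is perturbative. It requires a small-gain condition
and depends on the dynamics and the initial state of the observer.

This leaves open the following question. What is the least error which any observer
can achieve with a given value of $\|\Lambda\|_\infty$, and how much accuracy is
lost by keeping the energy positive?

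Two bodies of work in physics bear on it. The ground state of strongly coupled
oscillators is squeezed \cite{CBC_2005}, and, in the two-mode Dicke model, one
joint quadrature becomes noiseless at the boundary of positivity \cite{H_2020}.
This concerns the equilibrium of a particular model, whereas an observer starts
uncorrelated with the plant and has a limited time. Also, pairing an oscillator
with one of negative mass produces joint variables which escape the uncertainty
principle \cite{HAPZ_2009,TC_2012}. These constructions show that negative energy
is useful, but not that it is necessary. Estimation limits of other kinds are known
for measurement-based quantum filters \cite{YH_2007} and classical lossless meters
\cite{SDD_2011}.

The present paper answers the question for linear time-invariant observers and
plants with positive definite energy matrices. For positive energy observers with
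$\|\Lambda\|_\infty\<\rho<1$, we prove a lower bound which involves only $\rho$,
the horizon $\tau$ and the plant. For $\rho>0$, it is sharp as $\tau\to+\infty$,
and its limit is $\sqrt{1-\rho^2}$ times the ground-state variance of the estimated
variables. Although this limit vanishes as $\rho\to1$, the noiseless critical
regime cannot be reached within a finite horizon. The infimal error over all
positive energy observers is asymptotic to $\gamma/\sqrt\tau$ with $\gamma>0$. This
floor disappears precisely when the permitted number of negative energy directions
reaches the number of independent estimated variables.

All the lower bounds apply to the penalized CQF cost of \cite{VP_2018}, for any
penalty. The matching upper bounds are for the unpenalized error, with the observer
order unrestricted.

Several of the tools are classical. The combination of frequency sum rules with
the uncertainty principle is that of Pitaevskii and Stringari \cite{PS_1991}.
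Lemma~\ref{lem:zero} is a quantum inequality in the sense of Fewster and Eveson
\cite{FE_1998}, whose method was applied to squeezing by Marecki \cite{M_2002}.
The initial state is optimized by Holevo's trace norm identity \cite{H_1982}, and
damping is imitated by many oscillators, as in \cite{CL_1981}.

Section~\ref{sec:sys} specifies the systems and the criterion.
Section~\ref{sec:modes} parameterizes positive energy observers by their normal
modes, and Section~\ref{sec:bounds} bounds the error in terms of these modes.
Section~\ref{sec:sub} proves the coupling-estimation inequality and its sharpness.
Section~\ref{sec:crit} establishes the $\gamma/\sqrt\tau$ law, and
Section~\ref{sec:gamma} evaluates $\gamma$. Section~\ref{sec:neg} treats indefinite
energy matrices. Section~\ref{sec:conc} concludes.

\section{Plant, observer and performance criterion}\label{sec:sys}

We use the model of \cite{VP_2018}. The plant and the observer have vectors $X$ and
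$\xi$ of self-adjoint variables of even dimensions $n$ and $\nu$. Their
concatenation $\cX$ satisfies the canonical commutation relations (CCRs)
$[\cX,\cX^\rT]=2i\Theta$, where $\Theta:=\diag(\Theta_1,\Theta_2)$ is real,
antisymmetric and nonsingular. The Hamiltonian $\tfrac12\cX^\rT R\cX$ generates
the dynamics
\begin{equation}\label{dyn}
 \dot\cX=\cA\cX,\qquad \cA:=2\Theta R,\qquad
 R:={\scriptsize\begin{bmatrix}K&L\\L^\rT&M\end{bmatrix}},
\end{equation}
with a real symmetric energy matrix $R$. The initial second moments are
$$
 \Re\bE(\cX_0\cX_0^\rT)=\diag(\Sigma_1,\Sigma_2),\qquad
 \Sigma_j+i\Theta_j\succcurlyeq0 .
$$
The last condition implies $\Sigma_j\succ0$, and every matrix satisfying it belongs
to a zero-mean Gaussian state. The estimation error is
$$
 E:=S_1X-S_2\xi=S\cX,\qquad S_1\in\mR^{p\x n}\setminus\{0\},
$$
and its discounted mean square for a horizon $\tau>0$ is
\begin{equation}\label{J}
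 \cJ_\tau:=\bE_\tau(E^\rT E),\quad
 \bE_\tau\sigma:=\tfrac1\tau\int_0^{+\infty}\re^{-t/\tau}\bE\sigma(t)\rd t .
\end{equation}
\emph{Throughout the paper, the plant data $(\Theta_1,K,\Sigma_1,S_1)$ are fixed,
and $K\succ0$.} An \emph{observer} is a choice of a finite order $\nu$ and of
$(\Theta_2,\Sigma_2,S_2,L,M)$. As in \cite{VP_2018}, it is \emph{$\tau$-admissible}
if the spectrum of $\cA$ lies in the strip $|\Re z|<\alpha$, where
$\alpha:=\tfrac1{2\tau}$.

We speak of a \emph{positive energy observer} if $R\succ0$. Equivalently,
$M\succ0$ and
$$
 \|\Lambda\|_\infty<1,\qquad \Lambda:=K^{-1/2}LM^{-1/2}.
$$
Such an observer is $\tau$-admissible for all $\tau$, and the limit
$\cJ_\infty:=\lim_{\tau\to+\infty}\cJ_\tau$ exists. For $0\<\rho<1$, it satisfies
$\|\Lambda\|_\infty\<\rho$ if and only if
\begin{equation}\label{schur}
 K-LM^{-1}L^\rT\succcurlyeq\kappa^2K,\qquad \kappa:=\sqrt{1-\rho^2}.
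\end{equation}
Here and below, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the trace,
Frobenius and operator norms, and $\|\cdot\|$ is the norm in $L^2(0,+\infty)$. Real
and imaginary parts of matrices are taken entrywise, $u_1,\ldots,u_n$ is the
standard basis of $\mR^n$, and
$\bJ:={\scriptsize\begin{bmatrix}0&1\\-1&0\end{bmatrix}}$.

We will need the geometric mean $A\#B$ of positive definite matrices
\cite[Chapter~4]{B_2007}. It is the largest Hermitian $N$ with
${\scriptsize\begin{bmatrix}A&N\\N&B\end{bmatrix}}\succcurlyeq0$, and it solves
$NB^{-1}N=A$. It is symmetric and monotone in $A$, $B$, homogeneous of degree
$\tfrac12$ in each of them, and commutes with inversion and congruences. Hence, the
matrix
\begin{equation}\label{P0}
 P_0:=(\Theta_1K\Theta_1^\rT)\#K^{-1}
\end{equation}
satisfies
\begin{equation}\label{P0id}
 \Theta_1P_0^{-1}\Theta_1^\rT=P_0,\qquad P_0KP_0=\Theta_1K\Theta_1^\rT .
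\end{equation}
It is the ground-state covariance matrix of the isolated plant; see (\ref{ground}).

A nonsingular linear change of the plant variables transforms $\Theta_1$,
$\Sigma_1$, $K^{-1}$, $P_0$ by the same congruence. It does not affect $E$,
$\|\Lambda\|_\infty$ or the inertia of $R$. In proofs, we may therefore assume
either $P_0=I$ or $K=I$.

\section{Normal modes and sum rules}\label{sec:modes}

If $R\succ0$, Williamson's theorem \cite{W_1936} provides frequencies $\omega_k>0$
and annihilation operators $\sa_k$ of independent modes, with
$[\sa_j,\sa_k^\dagger]=\delta_{jk}$, such that
\begin{equation}\label{modes}
 \cX(t)=\sum_k\big(v_k\re^{-i\omega_kt}\sa_k+
 \overline{v_k}\re^{i\omega_kt}\sa_k^\dagger\big).
\end{equation}
Let $x_k\in\mC^n$ be the plant part of $v_k$, and let $e_k:=Sv_k\in\mC^p$. We call
the finite family $(\omega_k,x_k,e_k)$ the \emph{modal data}.

\begin{lem}\label{lem:modes}
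The modal data of a positive energy observer satisfy
\begin{align}
\label{r1} \Im\sum x_kx_k^*&=\Theta_1,\\
\label{r2} \Im\sum e_kx_k^*&=S_1\Theta_1,\\
\label{r3} \Re\sum\omega_kx_kx_k^*&=2\Theta_1K\Theta_1^\rT,\\
\label{r4} \Re\sum\omega_k^{-1}x_kx_k^*&=\tfrac12(K-LM^{-1}L^\rT)^{-1},\\
\label{r5} \Im\sum e_ke_k^*&=S_1\Theta_1S_1^\rT+S_2\Theta_2S_2^\rT .
\end{align}
Conversely, any finite family of more than $\tfrac n2$ triples with $\omega_k>0$
which satisfies (\ref{r1})--(\ref{r3}) is the modal data of a positive energy
observer for the given plant.
\end{lem}
\proof
Computing $[\cX(t),\cX_0^\rT]$ from (\ref{dyn}) and from (\ref{modes}) gives
\begin{equation}\label{prop}
 \re^{t\cA}\Theta=\Im\sum\re^{-i\omega_kt}v_kv_k^* .
\end{equation}
At $t=0$, this yields (\ref{r1}), (\ref{r2}), (\ref{r5}). Since
$\cA v_k=-i\omega_kv_k$, multiplication by $\cA$ and by $\cA^{-1}$ at $t=0$ gives
$$
 2\Theta R\Theta^\rT=\Re\sum\omega_kv_kv_k^*,\quad
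 \tfrac12R^{-1}=\Re\sum\omega_k^{-1}v_kv_k^* .
$$
The upper left blocks are (\ref{r3}) and (\ref{r4}).

For the converse, take independent modes with the Hamiltonian
$\sum\omega_k(\sa_k^\dagger\sa_k+\tfrac12)$, and define
$X:=\sum(x_k\sa_k+\overline{x_k}\sa_k^\dagger)$ and
$E:=\sum(e_k\sa_k+\overline{e_k}\sa_k^\dagger)$. By (\ref{r1}), $X$ has the
nonsingular CCR matrix $\Theta_1$. Its entries therefore span a symplectic subspace
of the space of self-adjoint linear forms in the modes. Let $\xi$ be a basis of the
symplectic complement. By (\ref{r2}), $S_1X-E$ commutes with $X$, so it equals
$S_2\xi$ for some $S_2$. In the variables $(X,\xi)$, the Hamiltonian has a positive
definite energy matrix. Its upper left block is $K$, by (\ref{r3}) and the first
part of the lemma.
\endproof

Modes with $x_k=0$, $e_k=0$ can always be added, so the condition on the number of
triples is immaterial. The same computation applies to the $\tfrac n2$ modes
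$(\varpi_j,z_j)$ of the isolated plant. The vectors $\Re z_j$, $\Im z_j$ form a
nonsingular matrix $U$, with $2\Theta_1K\Theta_1^\rT=U\Omega U^\rT$ and
$\tfrac12K^{-1}=U\Omega^{-1}U^\rT$ for a diagonal $\Omega\succ0$. Hence,
$P_0=UU^\rT$, that is,
\begin{equation}\label{ground}
 \sum z_jz_j^*=P_0+i\Theta_1 .
\end{equation}

\section{Modal bounds for the discounted error}\label{sec:bounds}

The first bound says that a mode contributes almost all of its zero-point variance
if its period is short compared to $\tau$. It involves the increasing concave
function
$$
 \phi(x):=\tfrac2\pi\arctan(2x),\qquad x\>0 .
$$

\begin{lem}\label{lem:zero}
If $R\succ0$, then, for any initial state with finite second moments (possibly
correlated),
\begin{equation}\label{zero}
 \Re\bE_\tau(EE^\rT)\succcurlyeq\sum\phi(\tau\omega_k)\Re(e_ke_k^*).
\end{equation}
\end{lem}
\proof
For $u\in\mR^p$, let $Z(\omega):=\int_0^{+\infty}\re^{(i\omega-\alpha)t}u^\rT
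E(t)\rd t$, so that $Z(-\omega)=Z(\omega)^\dagger$. By the Plancherel theorem and
$Z^\dagger Z\succcurlyeq0$,
\begin{align*}
 \bE_\tau((u^\rT E)^2)
 &=\tfrac\alpha\pi\int_0^{+\infty}\bE(ZZ^\dagger+Z^\dagger Z)\rd\omega\\
 &\>\tfrac\alpha\pi\int_0^{+\infty}\bE[Z,Z^\dagger]\rd\omega .
\end{align*}
In view of (\ref{modes}), the commutator is the scalar
$$
 \sum|u^\rT e_k|^2\Big(\tfrac1{\alpha^2+(\omega-\omega_k)^2}
 -\tfrac1{\alpha^2+(\omega+\omega_k)^2}\Big).
$$
The bracket integrates to $\tfrac2\alpha\arctan(\omega_k/\alpha)$, which gives
(\ref{zero}).
\endproof

We now account for the initial state of the plant. Let $O$ be a linear map from a
Euclidean space to a real Hilbert space, $G:=O^*O$, and let $D$ be a real
antisymmetric matrix. Holevo's identity \cite[Chapter~6]{H_1982} states that
\begin{equation}\label{hol}
 \inf_{N+iD\succcurlyeq0}\Tr(GN)=\|ODO^*\|_1=\|\sqrt GD\sqrt G\|_1,
\end{equation}
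with $N$ real symmetric. Indeed, $ONO^*\succcurlyeq\pm iODO^*$ gives one
inequality. For the other, take $N=G^{-1/2}|i\sqrt GD\sqrt G|G^{-1/2}$, with
$G+\delta I$ in place of $G$ and $\delta\to0+$ if $G$ is singular. Consequently,
\begin{align}
\nonumber F(G)&:=\Tr(G\Sigma_1)+\|\sqrt G\Theta_1\sqrt G\|_1\\
\label{F} &=\inf_{N+i\Theta_1\succcurlyeq0}\Tr(G(\Sigma_1+N))
\end{align}
is a continuous, monotone and positively homogeneous function of $G\succcurlyeq0$,
and $F(G)\<2\Tr(G\Sigma_1)$.

For any observer, let
\begin{equation}\label{hC}
 h(t):=S\re^{t\cA}{\scriptsize\begin{bmatrix}I_n\\0\end{bmatrix}},\qquad
 C(t):=S\re^{t\cA}\Theta S^\rT .
\end{equation}
Thus, $[E(t),X_0^\rT]=2ih(t)\Theta_1$ and $[E(t),E(t')^\rT]=2iC(t-t')$. Also, put
$G_T:=\tfrac1\tau\int_0^T\re^{-t/\tau}h^\rT h\,\rd t$ for $0<T\<+\infty$.

\begin{lem}\label{lem:two}
For a $\tau$-admissible observer, $\inf_{\Sigma_2}\cJ_\tau$ is determined by $\tau$,
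$\Theta_1$, $\Sigma_1$ and the functions $h$, $C$. If $R\succ0$, then
\begin{equation}\label{up}
 \inf_{\Sigma_2}\cJ_\tau\<F(G_\infty)+\sum|e_k|^2,
\end{equation}
and, for any $\Sigma_2$ and any finite $T>0$,
\begin{equation}\label{low}
 (2-\re^{-T/\tau})\cJ_\tau\>F(G_T)+\re^{-T/\tau}\sum\phi(\tau\omega_k)|e_k|^2 .
\end{equation}
\end{lem}
\proof
Let $O=[O_1\ O_2]$ map $u\in\mR^{n+\nu}$ to the function $S\re^{t\cA}u$ in the $L^2$
space with the weight $\tfrac1\tau\re^{-t/\tau}$. Then
$\cJ_\tau=\sum_{j=1}^2\Tr(O_j\Sigma_jO_j^*)$ and $O_1^*O_1=G_\infty$. The operator
$\cC:=O\Theta O^*$ has the kernel $C(t-t')$. By (\ref{hol}),
\begin{equation}\label{exact}
 \inf_{\Sigma_2}\cJ_\tau=\Tr(G_\infty\Sigma_1)+\|\cC-O_1\Theta_1O_1^*\|_1,
\end{equation}
which proves the first assertion. If $R\succ0$, then (\ref{prop}) represents $\cC$
as the imaginary part of a sum of rank-one operators with trace norms $|e_k|^2$.
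The triangle inequality in (\ref{exact}) gives (\ref{up}).

Let $\cC_T$ be the compression of $\cC$ to $[0,T]$, and let $\cJ^{(j)}$ be the
contribution of $[jT,(j+1)T]$ to the integral (\ref{J}). The second moments of
$\cX(jT)$ obey the uncertainty relation, so (\ref{hol}) yields
$\cJ^{(j)}\>\re^{-jT/\tau}\|\cC_T\|_1$. Summation over $j\>0$ gives
$$
 \|\cC_T\|_1\<(1-\re^{-T/\tau})\cJ_\tau .
$$
The counterpart of (\ref{exact}) on $[0,T]$ shows that
$\cJ^{(0)}\>F(G_T)-\|\cC_T\|_1$. Finally, Lemma~\ref{lem:zero}, applied to the state
at time $T$, gives
$\cJ_\tau-\cJ^{(0)}\>\re^{-T/\tau}\sum\phi(\tau\omega_k)|e_k|^2$. These three
inequalities add up to (\ref{low}).
\endproof

\section{Sharp coupling-estimation inequality}\label{sec:sub}

\begin{thm}\label{th:ineq}
For every positive energy observer with $\|\Lambda\|_\infty\<\rho<1$ and every
$\tau>0$,
\begin{equation}\label{ineq}
 \Re\bE_\tau(EE^\rT)\succcurlyeq
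 S_1\big(\sqrt{1-\rho^2}\,P_0-\tfrac\pi{8\tau}K^{-1}\big)S_1^\rT .
\end{equation}
\end{thm}
\proof
Let $N_j:=\Re\sum\omega_k^jx_kx_k^*$. By (\ref{schur}) and (\ref{r4}),
$N_{-1}\preccurlyeq\tfrac1{2\kappa^2}K^{-1}$. Since
${\scriptsize\begin{bmatrix}N_1&N_0\\N_0&N_{-1}\end{bmatrix}}\succcurlyeq0$, it
follows from (\ref{r3}) and (\ref{P0}) that
\begin{equation}\label{N0}
 N_0\preccurlyeq N_1\#N_{-1}\preccurlyeq\tfrac1\kappa P_0 .
\end{equation}
Next, $\arctan x\>\tfrac{\pi x}{\pi+2x}$ for $x\>0$. Indeed, the difference vanishes
at $0$ and $+\infty$, and its derivative changes sign once, from plus to minus.
Thus, $\phi_k:=\phi(\tau\omega_k)$ satisfies
$\phi_k^{-1}\<1+\tfrac\pi{4\tau\omega_k}$, and
$$
 \Re\sum\phi_k^{-1}x_kx_k^*\preccurlyeq
 Q:=\tfrac1\kappa P_0+\tfrac\pi{8\tau\kappa^2}K^{-1}.
$$
Form the sum of $\Re(ww^*)$ over the vectors
$w={\scriptsize\begin{bmatrix}\phi_k^{1/2}e_k\\ i\phi_k^{-1/2}x_k\end{bmatrix}}$.
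By (\ref{r2}), its upper right block is $S_1\Theta_1$. Together with
Lemma~\ref{lem:zero}, this gives
$$
 {\scriptsize\begin{bmatrix}\Re\bE_\tau(EE^\rT)&S_1\Theta_1\\
 \Theta_1^\rT S_1^\rT&Q\end{bmatrix}}\succcurlyeq0,
$$
whence $\Re\bE_\tau(EE^\rT)\succcurlyeq S_1\Theta_1Q^{-1}\Theta_1^\rT S_1^\rT$. By
the convexity of matrix inversion,
$Q^{-1}\succcurlyeq\kappa P_0^{-1}-\tfrac\pi{8\tau}(P_0KP_0)^{-1}$. The identities
(\ref{P0id}) now lead to (\ref{ineq}).
\endproof

The next theorem shows that the leading term of (\ref{ineq}) cannot be improved.
It also allows the CCR matrix of the estimate $S_2\xi$ to be prescribed, as it is
in \cite{VP_2018}.

\begin{thm}\label{th:sharp}
Let $0<\rho<1$, and let $\Delta$ be a real antisymmetric matrix of order $p$. The
infimum of $\cJ_\infty$ over positive energy observers of all orders with
$\|\Lambda\|_\infty\<\rho$ and $S_2\Theta_2S_2^\rT=\Delta$ equals
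\begin{align}
\nonumber \kappa\Tr(S_1P_0S_1^\rT)+\min_{Z\in\mR^{p\x n}}\Big(
 &\tfrac1\kappa\|(Z-\rho S_1)\sqrt{P_0}\|_2^2\\
\label{val} &+\|\Delta+Z\Theta_1Z^\rT\|_1\Big).
\end{align}
If the constraint on $S_2\Theta_2S_2^\rT$ is dropped, then
\begin{equation}\label{circle}
 \inf\cJ_\infty=\lim_{\tau\to+\infty}\inf\cJ_\tau
 =\sqrt{1-\rho^2}\,\Tr(S_1P_0S_1^\rT).
\end{equation}
\end{thm}
\proof
Assume $P_0=I$, so that $\Theta_1^2=-I$ by (\ref{P0id}). The matrix
$\Gamma:=\tfrac1\kappa I+i\Theta_1$ is positive definite, and
$\Gamma^{-1}=\tfrac{\kappa^2}{\rho^2}\overline\Gamma$. The matrices $Y$ with
$\Im Y=S_1\Theta_1$ are exactly those of the form
$Y=S_1\Gamma-\tfrac\rho\kappa Z$ with $Z$ real. For them,
\begin{align}
\nonumber Y\Gamma^{-1}Y^*={}&\kappa S_1S_1^\rT
 +\tfrac1\kappa(Z-\rho S_1)(Z-\rho S_1)^\rT\\
\label{YGY} &+i(S_1\Theta_1S_1^\rT-Z\Theta_1Z^\rT).
\end{align}
Write $D:=\Delta+Z\Theta_1Z^\rT$.

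For an observer in the stated class, $Y:=\sum e_kx_k^*$ has this form by
(\ref{r2}), and $\sum x_kx_k^*\preccurlyeq\Gamma$ by (\ref{r1}) and (\ref{N0}). The
Schur complement $\sum e_ke_k^*-Y\Gamma^{-1}Y^*$ is therefore positive
semi-definite. Its imaginary part is $D$, by (\ref{r5}) and (\ref{YGY}), so its
trace is at least $\|D\|_1$. Since $\cJ_\infty\>\sum|e_k|^2$ by
Lemma~\ref{lem:zero}, the quantity (\ref{val}) is a lower bound.

Conversely, fix $Z$ and the corresponding $Y$. With each plant mode
$(\varpi_j,z_j)$, associate two modes of frequency $\kappa\varpi_j$ with
$$
 x=\sqrt{\tfrac{1+\kappa}{2\kappa}}\,z_j\quad{\rm and}\quad
 x=\sqrt{\tfrac{1-\kappa}{2\kappa}}\,\overline{z_j},
$$
and with $e=Y\Gamma^{-1}x$. Add modes of frequency $1$ with $x=0$ whose matrices
$ee^*$ sum to $|iD|+iD$. By (\ref{ground}), this base family has
$\sum xx^*=\Gamma$ and $\sum ex^*=Y$. It satisfies (\ref{r1})--(\ref{r3}), the sum
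in (\ref{r5}) is $S_1\Theta_1S_1^\rT+\Delta$, and the sum in (\ref{r4}) is
$\tfrac1{2\kappa^2}K^{-1}$. Moreover, $\sum|e|^2$ is the expression in (\ref{val})
evaluated at $Z$.

Replace every mode by $m\>2$ copies, with $x$ and $e$ divided by $\sqrt m$. Perturb
the frequencies by relative amounts less than $\tfrac1m$, so that all of them
become distinct and the arithmetic mean within each group is unchanged. This
preserves (\ref{r1})--(\ref{r3}), (\ref{r5}) and $\sum|e|^2$. Lemma~\ref{lem:modes}
provides an observer, and $\|\Lambda\|_\infty\to\rho$ as $m\to+\infty$ by
(\ref{r4}). Since the frequencies are distinct, (\ref{prop}) gives
$$
 \lim_{\tau\to+\infty}\Tr G_\infty
 =\tfrac12\sum|e_k|^2|\Theta_1^{-1}x_k|^2=O(\tfrac1m).
$$
For fixed $m$, the Gram matrix $O^*O$ in the proof of Lemma~\ref{lem:two} converges
as $\tau\to+\infty$. By (\ref{hol}), the infimum over $\Sigma_2$ is a continuous
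function of this matrix. Hence, (\ref{up}) passes to the limit:
$$
 \inf_{\Sigma_2}\cJ_\infty\<\sum|e_k|^2+O(\tfrac1m).
$$
Carrying out the construction for $\rho'<\rho$, and letting $m\to+\infty$ and then
$\rho'\to\rho$, proves (\ref{val}).

The minimum in (\ref{val}) is zero for $\Delta=-\rho^2S_1\Theta_1S_1^\rT$. This
gives the value of $\inf\cJ_\infty$ in (\ref{circle}). It remains to note that
$\limsup_\tau\inf\cJ_\tau\<\inf\cJ_\infty$, and that Theorem~\ref{th:ineq} bounds
$\liminf_\tau\inf\cJ_\tau$ from below by the same value.
\endproof

The value (\ref{circle}) does not depend on $\Sigma_1$. An arbitrarily weak coupling
suffices to reach the zero-point level, whereas halving that level requires
$\|\Lambda\|_\infty\>\sqrt3/2$. For one mode, (\ref{circle}) is the familiar
inference variance of a two-mode squeezed vacuum \cite{R_1989} with squeezing
parameter $r$, where $\tanh(2r)=\rho$. The theorem says that no observer in the
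class does better, and that this value can be approached from an uncorrelated
initial state.

In \cite{VP_2018}, the whole triple $(\Theta_2,\Sigma_2,S_2)$ is given. If $S_2$ has
full row rank and auxiliary observer modes with a freely chosen state may be
appended, the infimum is still (\ref{val}). To see this, add to the base family
modes with $x=0$ and small real vectors $e$ spanning $\mR^p$, and sufficiently many
zero modes. The entries of $S_1X-E$ are then linearly independent. By Witt's theorem
\cite{A_1957}, an isometry between subspaces of a symplectic space extends to the
whole space. Hence, $S_1X-E=S_2\xi'$ for a vector $\xi'$ which commutes with $X$ and
has the given CCR matrix. Splitting the modes preserves these relations. One then
applies (\ref{up}) with $(X,\xi')$ and $\diag(\Sigma_1,\Sigma_2)$ in place of $X$ and
$\Sigma_1$, and the first term is again $O(\tfrac1m)$.

\noindent{\bf Example 1.}
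In \cite[Example 2]{VP_2018}, $\Theta_1=\Theta_2=\tfrac12\bJ$, $S_2=S_1$, and
$$
 K={\scriptsize\begin{bmatrix}2.7604&-1.7564\\-1.7564&2.4982\end{bmatrix}},\quad
 S_1={\scriptsize\begin{bmatrix}-1.7389&0.2192\\0.0170&1.0458\end{bmatrix}}.
$$
Here, $P_0=\tfrac12\sqrt{\det K}K^{-1}$, $v:=\Tr(S_1P_0S_1^\rT)\approx2.415$ and
$c:=|\det S_1|\approx1.822$. The uncertainty relation for $E$ gives
$\cJ_\infty\>2c\approx3.64$. In coordinates with $P_0=I$, the trace norm in
(\ref{val}) is $2|\det S_1+\det Z|$. Split $Z$ into the parts which commute and
anticommute with $\bJ$, and write $|x|=\max_{|\theta|\<1}\theta x$. The minimax
theorem reduces (\ref{val}) to the concave maximization
$$
 \max_{|\theta|\<1}\Big(\tfrac{v+c}2\,
 \tfrac{\kappa+2\theta+\kappa\theta^2}{1+\kappa\theta}
 +\tfrac{v-c}2\,\tfrac{\kappa-2\theta+\kappa\theta^2}{1-\kappa\theta}\Big).
$$
This value tends to $v+c\approx4.24$ as $\rho\to0+$. It equals $2c$ if and only if
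$\kappa\<c/v$. Thus, the bound from the uncertainty relation can be approached
exactly when $\rho\>\sqrt{1-c^2/v^2}\approx0.656$.\hfill$\blacktriangle$

\section{Long-horizon limit under positivity of the energy}\label{sec:crit}

Let $\eps_+(\tau)$ be the infimum of $\cJ_\tau$ over all positive energy observers,
with no margin imposed on $\|\Lambda\|_\infty<1$. In terms of
$y_k:=i\Theta_1^{-\rT}x_k$, the relation (\ref{prop}) gives
$h(t)=\Re\sum\re^{-i\omega_kt}e_ky_k^*$, and (\ref{r1})--(\ref{r3}) become
\begin{align}
\nonumber &\Im\sum y_ky_k^*=\Theta_1^{-\rT},\qquad \Re\sum e_ky_k^*=S_1,\\
\label{ry} &\Re\sum\omega_ky_ky_k^*=2K .
\end{align}
The limit problem is obtained by replacing sums with measures. Consider locally
finite measures $W=(W_{jk})_{j,k=1,2}$ on $(0,+\infty)$ whose values are positive
semi-definite Hermitian matrices with diagonal blocks of orders $p$ and $n$, and
which satisfy
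\begin{equation}\label{W}
 V(W):=\int\Tr\,\rd W_{11}<+\infty,\quad \Re\int\omega\,\rd W_{22}\preccurlyeq2K .
\end{equation}
For nonnegative functions $f_1$, $f_2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
 \Big(\int f_1f_2\|\rd W_{12}\|_2\Big)^2\<
 \int f_1^2\Tr\,\rd W_{11}\int f_2^2\Tr\,\rd W_{22}.
\end{equation}
Since $|\re^{-i\omega t}-1|\<\sqrt{2\omega t}$, the function
\begin{equation}\label{hW}
 h_W(t):=S_1+\Re\int(\re^{-i\omega t}-1)\rd W_{12}
\end{equation}
is well defined, and
\begin{equation}\label{grow}
 \|h_W(t)-S_1\|_2^2\<4tV(W)\Tr K .
\end{equation}
Let $\cW$ be the set of such measures for which $h_W$ is square integrable over
$(0,+\infty)$, and put
\begin{equation}\label{gamma}
 \gamma:=\inf_{W\in\cW}\Big(V(W)+F\Big(\int_0^{+\infty}h_W^\rT h_W\rd t\Big)\Big).
\end{equation}
It will be seen in Theorem~\ref{th:gamma} that $0<\gamma<+\infty$.

\begin{thm}\label{th:crit}
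The infimal error satisfies $\eps_+(\tau)\<\gamma/\sqrt\tau$ for all $\tau>0$, and
$$
 \lim_{\tau\to+\infty}\sqrt\tau\,\eps_+(\tau)=\gamma .
$$
\end{thm}
\proof
\emph{Upper bound.} Fix $\tau$ and $W\in\cW$. Restrict $W$ to a large compact
interval, move the mass of each cell of a fine partition to its left endpoint, and
multiply by a constant slightly less than $1$. These operations do not increase the
integrals in (\ref{W}), and they approximate $h_W$ pointwise. By (\ref{grow}) and
dominated convergence, they also approximate
\begin{equation}\label{disc}
 \int_0^{+\infty}\re^{-t/\sqrt\tau}h_W^\rT h_W\rd t .
\end{equation}
Splitting the atoms into rank-one matrices, we obtain a finite family of triples
$(\omega,e,y)$ with $\Re\sum\omega yy^*\prec2K$. Let $W'$ be its measure, and let
$D:=S_1-\Re\sum ey^*$. For a small $\delta>0$, append three groups of triples.

The first group is $(\delta^3,\delta Du_j,u_j/\delta)$, $j=1,\ldots,n$. It restores
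$\Re\sum ey^*=S_1$. The second has frequency $\delta$, $e=0$, and vectors $y$,
independent of $\delta$, which make $\sqrt\tau\,\Im\sum yy^*=\Theta_1^{-\rT}$. Such
vectors exist because any real antisymmetric matrix is the imaginary part of a
positive semi-definite one. These two groups add $O(\delta)$ to
$\Re\sum\omega yy^*$, so this sum remains below $2K$. The third group, with
frequency $1$, $e=0$ and real vectors $y$, raises it to $2K$.

As a result, $\sum|e|^2$ increases by $\delta^2\|D\|_2^2$, and
$$
 \Re\sum\re^{-i\omega t}ey^*=h_{W'}(t)+(\cos(\delta^3t)-1)D .
$$
The rescaled triples $(\tau^{-1/2}\omega,\tau^{-1/4}e,\tau^{1/4}y)$ satisfy
(\ref{ry}), and so define a positive energy observer. Apply (\ref{up}), let
$\delta\to0+$, and then refine the approximation. It follows that
$\sqrt\tau\eps_+(\tau)$ does not exceed $V(W)$ plus the value of $F$ at
(\ref{disc}). The monotonicity of $F$ gives $\sqrt\tau\eps_+(\tau)\<\gamma$.

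\emph{Lower bound.} Take a sequence of horizons $\tau\to+\infty$ and positive energy
observers with $\sqrt\tau\cJ_\tau\to\ell<+\infty$. Let $W^\tau$ have the atoms
$ww^*$ at the points $\sqrt\tau\omega_k$, where
$w={\scriptsize\begin{bmatrix}\tau^{1/4}e_k\\ \tau^{-1/4}y_k\end{bmatrix}}$. Then
$h_{W^\tau}(t)=h(\sqrt\tau t)$. By (\ref{ry}) and Lemma~\ref{lem:zero},
\begin{align*}
 &\Re\int\omega\,\rd W^\tau_{22}=2K,\\
 &V_\tau:=\int\phi(\sqrt\tau\omega)\Tr\,\rd W^\tau_{11}\<\sqrt\tau\cJ_\tau .
\end{align*}
The measures are thus bounded on compact subsets of $(0,+\infty)$, on which
$\phi(\sqrt\tau\omega)\to1$ uniformly. A subsequence converges vaguely to a measure
$W$ which satisfies (\ref{W}), with $V(W)\<\liminf V_\tau$.

We check that the ends of the frequency axis do not contribute to (\ref{hW}) in the
limit. Let $0<\delta\<1$ and $\tau\>\delta^{-2}$. For $\omega\<\delta$, concavity
gives $\omega\<\delta\phi(\sqrt\tau\omega)/\phi(1)$. For $\omega\>1/\delta$, we have
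$\phi(\sqrt\tau\omega)\>\phi(1)$ and $1\<\delta\omega$. Hence, by (\ref{CS}), both
$$
 \int_{\omega\<\delta}\omega\|\rd W^\tau_{12}\|_2\quad{\rm and}\quad
 \int_{\omega\>1/\delta}\|\rd W^\tau_{12}\|_2
$$
are at most $\sqrt{2\delta V_\tau\Tr K/\phi(1)}$. Since
$|\re^{-i\omega t}-1|\<\min(\omega t,2)$, it follows that $h_{W^\tau}\to h_W$
pointwise, and boundedly on bounded intervals.

Now multiply (\ref{low}) by $\sqrt\tau$ and take $T=\theta\sqrt\tau$ with a fixed
$\theta>0$. In the limit,
$$
 \ell\>F\Big(\int_0^\theta h_W^\rT h_W\rd t\Big)+V(W).
$$
Since $\Sigma_1\succ0$, letting $\theta\to+\infty$ shows that $W\in\cW$ and
$\ell\>\gamma$.
\endproof

Theorems~\ref{th:ineq} and \ref{th:crit} imply that observers with
$\cJ_\tau=O(\tau^{-1/2})$ have $1-\|\Lambda\|_\infty^2=O(\tau^{-1})$. Nearly optimal
positive energy observers are therefore close to losing positivity.

\section{Evaluation of the asymptotic constant}\label{sec:gamma}

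The scalar version of (\ref{gamma}) is solved by a minimum-phase filter whose gain
follows a broken line on the Bode plot. Let
\begin{equation}\label{Psi}
 \Psi(z):=\exp\Big(\tfrac1\pi\int_0^1\tfrac{z\ln\omega}{z^2+\omega^2}\rd\omega\Big).
\end{equation}
This function is analytic outside the segment $[-i,i]$, satisfies
$\Psi(-z)=1/\Psi(z)$, and equals $1-\tfrac1{\pi z}+O(z^{-2})$ at infinity. For
$\Re z>0$, $\ln|\Psi|$ is the Poisson integral of $\tfrac12\ln\min(1,|\omega|)$.
Thus, the boundary values $\Psi(i\omega)$, taken from the right, exist almost
everywhere and satisfy $|\Psi(i\omega)|^2=\min(1,|\omega|)$. A comparison of Poisson
integrals gives
\begin{equation}\label{Psib}
 \big|\tfrac z{1+z}\big|\<|\Psi(z)|^2\<\min(1,|z|),\qquad\Re z>0 .
\end{equation}

\begin{lem}\label{lem:ext}
Let $\mu$ be a locally finite complex measure on $(0,+\infty)$ with
$\cM:=\int\sqrt\omega|\rd\mu|<+\infty$. If
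$g(t):=1+\Re\int(\re^{-i\omega t}-1)\rd\mu$ is square integrable over
$(0,+\infty)$, then
\begin{equation}\label{ext}
 \|g\|\cM\>\sqrt{\pi/8}.
\end{equation}
Equality holds for $\rd\mu_*:=\tfrac{1-\omega}{\Psi(i\omega)}\rd\omega$ on $(0,1)$,
whose function $g_*$ has $\|g_*\|^2=\tfrac\pi2$, and for which $\cM=\tfrac12$.
\end{lem}
\proof
The function $1-\Psi$ belongs to the Hardy space $H^2$ of the right half-plane. It
is the Laplace transform of the square integrable function
$$
 f(t):=\tfrac1{2\pi i}\oint\re^{zt}(1-\Psi(z))\rd z,
$$
where the contour encircles $[-i,i]$. The expansion at infinity gives
$f(0)=\tfrac1\pi$. By (\ref{Psib}), the contour can be collapsed onto the segment,
where the boundary value of $\Psi$ from the left is $1/\overline{\Psi(i\omega)}$.
Hence,
$$
 f(t)=\tfrac1{2\pi}\int_{-1}^1\re^{i\omega t}
 \tfrac{1-|\omega|}{\overline{\Psi(i\omega)}}\rd\omega
 =\tfrac1\pi\Re\int\re^{-i\omega t}\rd\mu_*,
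$$
so that $g_*=\pi f$.

For any $\mu$ as in the lemma and any $s>0$, Fubini's theorem gives
\begin{align}
\nonumber 1-\Psi(s)={}&\int_0^{+\infty}\re^{-st}fg\,\rd t\\
\label{dual} &+\Re\int(\Psi(s+i\omega)-\Psi(s))\rd\mu .
\end{align}
The last integrand is $O(\sqrt\omega)$ uniformly in $s$. This follows from
(\ref{Psib}) if $\omega\>s$, and from Cauchy's estimate $|\Psi'|=O(s^{-1/2})$ on the
segment $[s,s+is]$ if $\omega<s$. Let $s\to0+$. For $\mu=\mu_*$, we obtain
$1=\pi\|f\|^2+\int_0^1(1-\omega)\rd\omega$. Thus, $\|f\|^2=\tfrac1{2\pi}$, which
proves the assertions about $\mu_*$.

In general, (\ref{Psib}), (\ref{dual}) and Fatou's lemma yield
$1\<\|g\|/\sqrt{2\pi}+\cM$. Replacing $g(t)$ by $g(bt)$ divides $\|g\|$ by $\sqrt b$
and multiplies $\cM$ by $\sqrt b$. Minimization over $b>0$ gives (\ref{ext}).
\endproof

\begin{thm}\label{th:gamma}
Let $\beta:=\Tr(S_1(\Sigma_1\#K^{-1})S_1^\rT)$. Then
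\begin{equation}\label{univ}
 \tfrac12\beta\<\gamma\<\sqrt{\tfrac\pi2}\,\beta .
\end{equation}
(a) If $S_1\Theta_1S_1^\rT=0$ and $K\Sigma_1S_1^\rT S_1$ is symmetric, then
$$
 \gamma=\tfrac{\sqrt\pi}2\beta .
$$
(b) Let $\Theta_1=\tfrac12I_{n/2}\ox\bJ$, $K=\diag(\varpi_j)\ox I_2$ and
$\Sigma_1=\diag(n_j+\tfrac12)\ox I_2$, with occupation numbers $n_j\>0$. If
$S_1=\sqrt K$, then
$$
 \gamma=\sum_{j=1}^{n/2}\sqrt{\pi\varpi_j(n_j+1)} .
$$
When all $n_j$ vanish, this equals the upper bound in (\ref{univ}).
\end{thm}
\proof
Assume $K=I$, so that $\beta=\Tr(S_1\sqrt{\Sigma_1}S_1^\rT)$. Write $s_j:=S_1u_j$
and $G:=\int_0^{+\infty}h_W^\rT h_W\rd t$.

\emph{Upper bounds.} Let $N\succcurlyeq0$, and rotate the coordinates so that
$\Sigma_1+N=\diag(\sigma_j)$. Put $b_j:=2\sqrt{\pi\sigma_j}$. Consider the measure on
$(0,1)$ with the density
$$
 (1-\omega)ww^*,\qquad
 w:={\scriptsize\begin{bmatrix}\tfrac12\sqrt{b_j}\,s_j\\
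 2u_j/(\sqrt{b_j}\,\overline{\Psi(i\omega)})\end{bmatrix}},
$$
and take its image under $\omega\mapsto b_j\omega$. Let $W$ be the sum of these
images over $j$. Then $\int\omega\,\rd W_{22}=2I$ and
$h_W(t)=S_1\diag(g_*(b_jt))$. Hence, $W\in\cW$, and
\begin{align}
\nonumber V(W)+\Tr(G(\Sigma_1+N))
 &=\sum_j|s_j|^2\big(\tfrac{b_j}8+\tfrac{\pi\sigma_j}{2b_j}\big)\\
\label{trial} &=\tfrac{\sqrt\pi}2\Tr(S_1\sqrt{\Sigma_1+N}S_1^\rT).
\end{align}
By (\ref{F}), this bounds $\gamma$ whenever $N+i\Theta_1\succcurlyeq0$. The choice
$N=\Sigma_1$ gives the upper bound in (\ref{univ}), and $N=P_0$ gives the upper
bound in (b).

In case (a), $\Sigma_1$ and $S_1^\rT S_1$ commute, and we diagonalize both. The
nonzero columns $s_j$ are then orthogonal. Since $S_1\Theta_1S_1^\rT=0$, the
principal submatrix of $\Theta_1$ with their indices vanishes. For the above
measure, $G$ is supported on the same indices, so $F(G)=\Tr(G\Sigma_1)$. Thus,
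(\ref{trial}) bounds $\gamma$ with $N=0$.

\emph{Lower bound in (\ref{univ}).} Let $W\in\cW$ and $\Omega:=2\sqrt{\Sigma_1}$.
Multiply (\ref{hW}) on the right by $\sqrt{\Sigma_1}\Omega\re^{-t\Omega}S_1^\rT$,
integrate over $t$ and take the trace. This gives
\begin{align*}
 \beta={}&\int_0^{+\infty}\Tr(h_W\sqrt{\Sigma_1}\Omega\re^{-t\Omega}S_1^\rT)\rd t\\
 &+\Re\int\Tr(\rd W_{12}B(\omega)),
\end{align*}
where $B(\omega):=i\omega(\Omega+i\omega I)^{-1}\sqrt{\Sigma_1}S_1^\rT$. By the
Cauchy-Schwarz inequality, the first term is at most $\sqrt{\beta\Tr(G\Sigma_1)}$.
To bound the second, let $\Pi\succcurlyeq0$ solve the Lyapunov equation
$$
 (1-i)\Omega\Pi+(1+i)\Pi\Omega=Q:=\sqrt{\Sigma_1}S_1^\rT S_1\sqrt{\Sigma_1}.
$$
Then $\Tr\Pi=\tfrac12\Tr(Q\Omega^{-1})=\tfrac\beta4$, and
$$
 (\Omega+i\omega I)\Pi(\Omega-i\omega I)
 =\omega Q+(\Omega-\omega I)\Pi(\Omega-\omega I).
$$
Consequently, $BB^*\preccurlyeq\omega\Pi\preccurlyeq2\omega\Re\Pi$, and (\ref{W})
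implies $\int\Tr(B^*\rd W_{22}B)\<\beta$. The second term is therefore at most
$\sqrt{\beta V(W)}$. Altogether,
$\sqrt\beta\<\sqrt{\Tr(G\Sigma_1)}+\sqrt{V(W)}$, whence
$\beta\<2(F(G)+V(W))$.

\emph{Lower bound in (a).} With $\Sigma_1=\diag(\sigma_j)$ and $s_j\ne0$, apply
Lemma~\ref{lem:ext} to $g_j:=s_j^\rT h_Wu_j/|s_j|^2$. The Cauchy-Schwarz inequality
and (\ref{W}) give $\cM_j^2\<2V_j/|s_j|^2$, where
$V_j:=\int s_j^\rT\rd W_{11}s_j/|s_j|^2$. By orthogonality, $\sum V_j\<V(W)$. Hence,
\begin{align*}
 F(G)+V(W)&\>\sum|s_j|^2\big(\sigma_j\|g_j\|^2+\tfrac12\cM_j^2\big)\\
 &\>\tfrac{\sqrt\pi}2\sum|s_j|^2\sqrt{\sigma_j}=\tfrac{\sqrt\pi}2\beta .
\end{align*}

\emph{Lower bound in (b).} After the normalization $K=I$, we have $S_1=I$, and the
diagonal blocks of $\Theta_1$ and $\Sigma_1$ are $\tfrac12\varpi_j\bJ$ and
$\varpi_j(n_j+\tfrac12)I_2$. Split $h_W$ into $(2\x2)$-blocks $h_{lj}$. If
$N+i\Theta_1\succcurlyeq0$, then
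\begin{align*}
 \Tr(h_WNh_W^\rT)&\>\Tr((I\ox\bJ)^\rT h_W\Theta_1h_W^\rT)\\
 &=\sum_{l,j}\varpi_j\det h_{lj}.
\end{align*}
For a real $(2\x2)$-matrix $H$, both $\|H\|_2^2$ and $\tfrac12\|H\|_2^2+\det H$ are
at least $\tfrac12(\Tr H)^2$. With $g_j:=\tfrac12\Tr h_{jj}$, it follows from
(\ref{F}) that $F(G)\>2\sum\varpi_j(n_j+1)\|g_j\|^2$. The Cauchy-Schwarz inequality
for the corresponding blocks of $W$ gives $\sum\cM_j^2\<V(W)$. Finally, by
Lemma~\ref{lem:ext},
$2\varpi_j(n_j+1)\|g_j\|^2+\cM_j^2\>\sqrt{\pi\varpi_j(n_j+1)}$.
\endproof

\noindent{\bf Example 2.}
Let the plant be one mode of frequency $\varpi$ in a thermal state with occupation
number $n_1$, and let its position be estimated. Then $\Theta_1=\tfrac12\bJ$,
$K=\varpi I_2$, $\Sigma_1=(n_1+\tfrac12)I_2$ and $S_1=[1\ \ 0]$. Case (a) applies,
and
$$
 \eps_+(\tau)\sim\sqrt{\tfrac{\pi(2n_1+1)}{8\varpi\tau}},\qquad\tau\to+\infty .
$$
The minimizing measure corresponds to a triangular error spectrum which vanishes
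above the frequency $\sqrt{2\pi(2n_1+1)\varpi/\tau}$. For long horizons, this band
lies far below the frequency of the plant.\hfill$\blacktriangle$

\section{Observers with indefinite energy}\label{sec:neg}

For an integer $d\>0$, let $\eps_d(\tau)$ be the infimum of $\cJ_\tau$ over the
$\tau$-admissible observers for which $R$ has at most $d$ negative eigenvalues,
counted with multiplicities. If $M\succ0$, the number of these eigenvalues is the
number of singular values of $\Lambda$ which exceed $1$. Let $\chi_d$ be the sum of
the eigenvalues of $S_1K^{-1}S_1^\rT$ with the $d$ largest ones removed. Also, let
$\varsigma_-$ and $\varsigma_+$ be the smallest and largest eigenvalues of
$K\Sigma_1$, both of which are positive.

\begin{thm}\label{th:neg}
For all $d\>0$ and $\tau>0$,
\begin{equation}\label{neg}
 \tfrac{\varsigma_-}{1+4\sqrt{\varsigma_-\tau}}\,\chi_d
 \<\eps_d(\tau)\<\sqrt{\tfrac{\pi\varsigma_+}{2\tau}}\,\chi_d .
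\end{equation}
In particular, $\eps_d(\tau)=0$ if and only if $d\>\rank S_1$.
\end{thm}
\proof
Assume $K=I$.

\emph{Lower bound.} For a real $s>\alpha$, let $\cR:=(sI-\cA)^{-1}$, and let
$\wt h$, $\wt C$ be the Laplace transforms of (\ref{hC}) at $s$. Since
$\cA\Theta=-\Theta\cA^\rT$, the matrix
$$
 U:=2(sI+\cA)^{-1}\Theta S^\rT=2\Theta\cR^\rT S^\rT
$$
satisfies $U^\rT R=-S\cR\cA=S-sS\cR$. The identity
$2\cR\cA(sI+\cA)^{-1}=\cR-(sI+\cA)^{-1}$ then gives $U^\rT RU=-\wt C-\wt C^\rT$.
Thus, the Gram matrix of the columns of
${\scriptsize\begin{bmatrix}I_n\\0\end{bmatrix}}$ and $U$ with respect to the form
$R$ is
$$
 {\scriptsize\begin{bmatrix}I_n&D^\rT\\D&-\wt C-\wt C^\rT\end{bmatrix}},\qquad
 D:=S_1-s\wt h .
$$
It has at most $d$ negative eigenvalues, and so does its Schur complement
$-\wt C-\wt C^\rT-DD^\rT$. Let $Q$ be the spectral projection of the latter onto its
nonnegative eigenvalues. Then $\|QD\|_2^2\<2\|\wt C\|_1$. Since $\rank Q\>p-d$, we
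also have $\|QS_1\|_2^2\>\chi_d$. Hence,
\begin{equation}\label{chi}
 \sqrt{\chi_d}\<\sqrt{2\|\wt C\|_1}+s\|\wt h\|_2 .
\end{equation}
For $t,t'\>0$, the representation $C(t)=\Im\bE(E(t+t')E(t')^\rT)$ implies
$$
 \|C(t)\|_1\<\sqrt{\bE(E^\rT E)(t+t')\,\bE(E^\rT E)(t')} .
$$
Averaging over $t'$ with the weight in (\ref{J}) and using the Cauchy-Schwarz
inequality, we obtain $\|C(t)\|_1\<\re^{\alpha t}\cJ_\tau$. Also,
$\int_0^{+\infty}\re^{-2\alpha t}\|h\|_2^2\rd t\<\tau\cJ_\tau/\varsigma_-$.
Therefore,
$$
 \|\wt C\|_1\<\tfrac{\cJ_\tau}{s-\alpha},\qquad
 \|\wt h\|_2^2\<\tfrac{\tau\cJ_\tau}{2\varsigma_-(s-\alpha)}.
$$
Substitution into (\ref{chi}), with $s=(1+2\sqrt{\varsigma_-\tau})/\tau$, gives the
lower bound in (\ref{neg}).

\emph{Upper bound.} We may assume $d\<n$. Let the columns of $B\in\mR^{n\x d}$ be the
$d$ leading right singular vectors of $S_1$ multiplied by $b>0$. Take a positive
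energy observer for the stiffer plant with the energy matrix $K':=I+BB^\rT$ and the
same $\Theta_1$, $\Sigma_1$, $S_1$. Adjoin $d$ uncoupled free particles of negative
mass, with $[\mathsf q,\mathsf p^\rT]=iI_d$ and the Hamiltonian
$-\tfrac12\mathsf p^\rT\mathsf p$. The total energy matrix has $d$ negative
eigenvalues, and the spectrum of the dynamics remains purely imaginary.

Keep the operators $E$, and regard $\wh X:=X+2\Theta_1B\mathsf q$ as the plant
vector. Its CCR matrix is $\Theta_1$, and $[E(t),\wh X_0^\rT]=[E(t),X_0^\rT]$. As in
Lemma~\ref{lem:modes}, the symplectic complement of $\wh X$ serves as an observer,
with the estimate $S_1\wh X-E$. The matrix $\Theta R\Theta^\rT$ transforms like a
covariance matrix, and its block for $\mathsf q$ is $-\tfrac14I_d$. Its block for
$\wh X$ is therefore $\Theta_1(K'-BB^\rT)\Theta_1^\rT$, so the new plant has the
required energy matrix $I$.

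The functions $h$ and $C$ have not changed. By Lemma~\ref{lem:two}, when the new
plant is prepared with the moments $\Sigma_1$, the infimum of the error over the
observer state is the same as before. Theorems~\ref{th:crit} and \ref{th:gamma} for
$K'$, together with $\Sigma_1\preccurlyeq\varsigma_+I$, now give
$$
 \eps_d(\tau)\<\sqrt{\tfrac{\pi\varsigma_+}{2\tau}}\,\Tr(S_1(K')^{-1/2}S_1^\rT).
$$
The trace tends to $\chi_d$ as $b\to+\infty$.
\endproof

For $d=0$, Theorem~\ref{th:neg} gives an explicit positive lower bound for
$\eps_+(\tau)$ at every horizon. Each additional negative direction of the energy
removes one eigenvalue of $S_1K^{-1}S_1^\rT$ from both sides of (\ref{neg}). No
increase in the order of the observer or in the squeezing of its initial state can
replace a missing direction.

\section{Conclusion}\label{sec:conc}

For plants with positive definite energy matrices, we have related the attainable
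accuracy of linear directly coupled observers to the normalized coupling and to the
inertia of the total energy. Below the positivity threshold, the infimal
infinite-horizon error has been found exactly. When the threshold may be approached,
the infimal error decays as $\gamma/\sqrt\tau$. Beyond the threshold, arbitrary
accuracy at a finite horizon requires one negative energy direction per independent
estimated variable, and this number suffices. Outside the two cases of
Theorem~\ref{th:gamma}, we have only the variational formula (\ref{gamma}) and the
bounds (\ref{univ}) for $\gamma$. The exact optimum for a fixed observer order, or
with a nonzero back-action penalty, has not been determined here.

\end{document}
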